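# A Short Convergence Proof for Selective Aggregation in Federated Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Guo et al. (2025) for FedSA-LoRA, in which clients train two low-rank matrices $A$ and $B$ and the server averages only $A$. We prove the theorem by taking all the descent from $B$ and treating the entire motion of $A$ as one perturbation. The proof applies smoothness once, uses only second moments, and needs no auxiliary lemma. The published condition on the constant $M$ contains an error: one factor $C_A^2$ should be $C_A^4$. We prove the theorem for every training length with this correction, and with the published constants unchanged whenever $C_A\le 1$ or the training length exceeds an explicit threshold. A scalar counterexample shows that no exponent below $4$ works in general.

## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) fine-tunes a frozen weight $W_0$ through a trainable product $BA$. Its small parameter count suits Federated Learning (FL) (McMahan et al., 2017), where clients repeatedly exchange parameters with a server. Guo et al. (2025) proposed FedSA-LoRA, which averages the $A$ matrices and leaves each $B$ matrix with its client. Their Theorem 1 bounds the mean squared gradient of the client losses over $T$ steps by
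$$
\frac{2}{c_A+c_B}\sqrt{\frac{DM}{T}},
$$
with constants that we recall in Section 4.2.

The original proof multiplies out the two updated factors. This produces a term quadratic in the stochastic gradient, and hence cubic and quartic terms in the loss estimate. The quartic term is not controlled by the assumed second-moment bound. Aggregation then requires a second application of smoothness, a comparison of every pair of clients, and Young's inequality.

Most of this work can be avoided. The descent due to $A$ is no larger than the error that the theorem already allows for aggregating $A$, so there is no need to compute it. It suffices to know how far $A$ moves in one step. The product then does not have to be multiplied out, and local training and aggregation can be handled together.

Our contributions are the following.

- We give a short, self-contained proof of the FedSA-LoRA bound, through an inequality valid for every learning rate (Theorem 1). The whole argument is in Appendix A.1.
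- We show that the published statement is false without some correction, and that our correction of the exponent is the smallest possible (Proposition 1).
- As a supplement, we explain why the published bound does not tend to zero with $T$, and prove an $O(1/\sqrt T)$ rate for Lipschitz gradients (Proposition 2).

## 2 Related Work

### 2.1 Federated Learning

Bounding the disagreement between clients by the sum of their steps since the last synchronization is a standard device from local SGD (Stich, 2019; Yu et al., 2019), and we use it here. Hanzely et al. (2021) and Pillutla et al. (2022) analyze models with shared and personal parameters. Separating the personal update from the shared update is familiar from that literature, and FedSA-LoRA is an instance of the method that Pillutla et al. call FedSim. These analyses assume smoothness in the trained parameters, whereas the theorem considered here assumes it in the full weight.

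### 2.2 LoRA in Federated Learning

Sun et al. (2024) freeze $A$, which makes the weight update linear in the gradient. Our proof views FedSA-LoRA as a perturbation of such a frozen-$A$ update. For centralized LoRA, Mu and Klabjan (2026) and Wang et al. (2026) study convergence without assuming bounded factors, and identify higher noise moments as an obstacle. We keep the bounded-factor assumption of Guo et al.

The closest later results are those of Xu et al. (2026), who allow partial participation and either choice of shared factor, and Khazaei et al. (2026), who aggregate only the value adapters. Both bounds retain the cubic and quartic gradient terms, and both papers describe their conclusion as convergence to a stationary neighborhood. Xu et al. assume almost surely bounded stochastic gradients. Their bound already contains the fourth power of $C_A$, which we show to be necessary.

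## 3 Motivating Example

**Preliminary.** Client $i\in\{1,\dots,m\}$ has an empirical loss $\mathcal L_i$ and, at step $t$, the weight
$$
W_i^{(t)}=W_0+B_i^{(t)}A_i^{(t)},\qquad B_i^{(t)}\in\mathbb R^{k\times r},\quad A_i^{(t)}\in\mathbb R^{r\times d}.
$$
We condition on the initialization, in which all clients have the same $A$ matrix. The full gradient and the gradient on a fresh uniform sample $\xi_{i,t}$ are denoted by
$$
h_i^{(t)}=\nabla\mathcal L_i(W_i^{(t)}),\qquad g_i^{(t)}=\nabla\mathcal L_i(W_i^{(t)};\xi_{i,t}).
$$
Thus $h_i^{(t)}$ is the conditional mean of $g_i^{(t)}$ given the past.

A symbol without its client index denotes the $m$-tuple over all clients. Products and transposes of tuples are taken client by client. Let $P$ replace every entry of a tuple by the average of the entries. The clients communicate every $E$ steps, so we put $P_t=P$ if $E$ divides $t+1$, and $P_t=I$ otherwise. FedSA-LoRA with learning rate $\eta$ is
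$$
B^{(t+1)}=B^{(t)}-\eta\,g^{(t)}A^{(t)\top},\qquad
A^{(t+1)}=P_t\big(A^{(t)}-\eta\,B^{(t)\top}g^{(t)}\big).
\tag{1}
$$

To see the roles of the two factors, take one client and scalar weights. Let $W_0=0$, and let the two sample losses be $\frac12(w+\xi)^2$ for $\xi=\pm1$. Start from $B^{(0)}=0$ and $A^{(0)}=a>0$, with $\eta=a^{-2}$. In the variables $x_t=A^{(t)}/a$ and $y_t=aB^{(t)}$, we have $h^{(t)}=W^{(t)}=x_ty_t$, and Eq. (1) becomes
$$
y_{t+1}=y_t-(x_ty_t+\xi_t)\,x_t,\qquad
x_{t+1}=x_t-a^{-4}(x_ty_t+\xi_t)\,y_t,
$$
with $(x_0,y_0)=(1,0)$. Each iterate is a polynomial in $a^{-4}$. Setting this parameter to zero shows that, for every fixed $t\ge1$ and every sample sequence,
$$
x_t\to1,\qquad y_t\to-\xi_{t-1}\qquad\text{as }a\to\infty.
\tag{2}
$$

**Remark 1.** Here $A$ barely moves, and the update of $B$ acts on $W$ as SGD with step size $\eta a^2$. The second-order cost of such a step has size $\eta^2a^4$. This suggests both our decomposition and the correct exponent in the theorem.

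## 4 Our Method

### 4.1 Descent Through the Local Matrix

We use the exact identity $B'A'-BA=(B'-B)A+B'(A'-A)$. Applied to Eq. (1), it gives
$$
W^{(t+1)}-W^{(t)}=-\eta\,g^{(t)}A^{(t)\top}A^{(t)}+R^{(t)},
\qquad R^{(t)}=B^{(t+1)}\big(A^{(t+1)}-A^{(t)}\big).
\tag{3}
$$
The first term provides the descent. The second contains both the local training and the aggregation of $A$. Since $B^{(t+1)}$ will be bounded by assumption, we leave it unexpanded, and only second moments of the stochastic gradients arise.

### 4.2 Convergence Analysis

We work under the three assumptions of Guo et al. (2025), for all clients $i$ and all steps $0\le t\le T$.

**Assumption 1.** For all $W$ and $W'$,
$$
\mathcal L_i(W')\le\mathcal L_i(W)+\langle\nabla\mathcal L_i(W),W'-W\rangle_F+\tfrac L2\|W'-W\|_F^2 .
$$

**Assumption 2.** $\mathbb E\|g_i^{(t)}\|_F^2\le G^2$.

**Assumption 3.** For positive constants $C_A,C_B,c_A,c_B$,
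$$
\begin{aligned}
\|A_i^{(t)}\|_F&\le C_A, &\qquad \|h_i^{(t)}A_i^{(t)\top}\|_F^2&\ge c_A\|h_i^{(t)}\|_F^2,\\
\|B_i^{(t)}\|_F&\le C_B, &\qquad \|B_i^{(t)\top}h_i^{(t)}\|_F^2&\ge c_B\|h_i^{(t)}\|_F^2 .
\end{aligned}
$$

In two details we follow what the original proof uses. First, Guo et al. list the assumptions for $t<T$, but their sum and their proof include $t=T$. Second, their $c_B$ inequality is printed with mismatched matrix sizes, and their proof uses $\langle BB^\top,hh^\top\rangle_F=\|B^\top h\|_F^2$.

Let $D>0$ satisfy $\mathcal L_i(W_i^{(0)})-\inf\mathcal L_i\le D$ for all $i$. The quantity to be bounded is
$$
S=\frac1{mT}\sum_{i=1}^m\sum_{t=1}^T\mathbb E\big\|\nabla\mathcal L_i(W_i^{(t)})\big\|_F^2 .
$$
The published condition on $M$ is the case $p=2$ of
$$
\begin{aligned}
M\eta^2\ \ge\ &\big(2C_B^2E^2G^2+\tfrac12G^2\big)\eta+\tfrac32\eta^4C_A^2C_B^2G^4L\\
&+\big(C_AC_BG^2+\tfrac32C_A^{\,p}LG^2+\tfrac32C_B^2LG^2+2C_B^4E^2LG^2\big)\eta^2 ,
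\end{aligned}
\tag{4}
$$
and the learning rate chosen in the published proof is $\eta=\sqrt{D/(MT)}$.

**Theorem 1.** *Under Assumptions 1–3, for every $\eta>0$,*
$$
(c_A+c_B)\,S\le\frac{D}{\eta T}+(E+1)C_B^2G^2+\eta LG^2\big(\tfrac32C_A^4+E^2C_B^4\big).
\tag{5}
$$
*In particular, for $\eta=\sqrt{D/(MT)}$ we have*
$$
S\le\frac{2}{c_A+c_B}\sqrt{\frac{DM}{T}}
\tag{6}
$$
*in each of the following cases:*

*(a) Eq. (4) holds with $p=4$;*

*(b) Eq. (4) holds as published, with $p=2$, and $3\eta L(C_A^4-C_A^2)\le1$.*

The proof is in Appendix A.1. The extra inequality in (b) is automatic if $C_A\le1$. It is also automatic if $T\ge6DLC_A^4/G^2$, because Eq. (4) gives $\frac12G^2\eta\le M\eta^2=D/T$. If the published theorem is read as asserting only that some learning rate works, then (b) covers every $T$: take $\eta$ small and $M=D/(T\eta^2)$.

The extra inequality cannot simply be dropped. The published exponent comes from bounding $\mathbb E\|gA^\top A\|_F^2$ by $C_A^2G^2$, where the assumptions give only $C_A^4G^2$. The next result, proved in Appendix A.2, shows that this affects the statement as well as its proof.

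**Proposition 1.** *For every $p<4$ and all $T,E\ge1$, there is an instance satisfying Assumptions 1–3, Eq. (4), and $\eta=\sqrt{D/(MT)}$, for which Eq. (6) fails.*

**Remark 2.** Eq. (4) forces $\sqrt{DM/T}=M\eta\ge G^2/2$. Hence Eq. (6), in either its published or its corrected form, gives convergence only to a neighborhood of stationarity. Appendix A.3 proves a bound that does vanish at the rate $O(1/\sqrt T)$ announced by Guo et al.

## 5 Conclusion

The FedSA-LoRA bound follows from the descent of the local matrix $B$ and one estimate on the motion of the shared matrix $A$. This removes the expansion of the product, the higher moments, and the separate descent estimate for aggregation. The published constants are valid for all sufficiently long runs, and one necessary change of exponent makes them valid for every run.

## References

P. Guo, S. Zeng, Y. Wang, H. Fan, F. Wang, and L. Qu. Selective aggregation for low-rank adaptation in federated learning. *ICLR*, 2025. arXiv:2410.01463.

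F. Hanzely, B. Zhao, and M. Kolar. Personalized federated learning: A unified framework and universal optimization techniques. arXiv:2102.09743, 2021.

E. J. Hu, Y. Shen, P. Wallis, Z. Allen-Zhu, Y. Li, S. Wang, L. Wang, and W. Chen. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

E. Khazaei, B. Buyukates, and D. Hatzinakos. FedLoVA: Value-only aggregation for federated LoRA fine-tuning of large language models. arXiv:2611.10248, 2026.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

S. Mu and D. Klabjan. On the convergence rate of LoRA gradient descent. *ICML*, 2026. arXiv:2512.18248.

K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao. Federated learning with partial model personalization. *ICML*, 2022. arXiv:2204.03809.

S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

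Y. Sun, Z. Li, Y. Li, and B. Ding. Improving LoRA in privacy-preserving federated learning. *ICLR*, 2024.

R. Wang, C. Liu, and J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.

X. Xu, B. Xiao, S. Qin, G. Feng, and T. Q. S. Quek. Rethinking factor sharing in federated LoRA: A rank-aware adaptive approach. arXiv:2608.09742, 2026.

H. Yu, S. Yang, and S. Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. *AAAI*, 2019.

## A Appendix

### A.1 Proof of Theorem 1

*Proof.* On random tuples, use the inner product $\langle X,Y\rangle=\frac1m\sum_i\mathbb E\langle X_i,Y_i\rangle_F$ and its norm $\|\cdot\|$. Then $P_t$ and $I-P_t$ are orthogonal projections, $S=\frac1T\sum_{t=1}^T\|h^{(t)}\|^2$, and $\|h^{(t)}\|\le\|g^{(t)}\|\le G$ by Jensen's inequality.

**Motion of $A$.** Let $t<T$, and let $s$ be the largest multiple of $E$ with $s\le t$. Put $u^{(\tau)}=\eta B^{(\tau)\top}g^{(\tau)}$. We have $A^{(t)}=A^{(s)}-\sum_{\tau=s}^{t-1}u^{(\tau)}$, and $P_tA^{(s)}=A^{(s)}$ because the clients agree at step $s$. Hence Eq. (1) gives
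$$
A^{(t+1)}-A^{(t)}=\sum_{\tau=s}^{t-1}(I-P_t)u^{(\tau)}-P_tu^{(t)} .
$$
There are at most $E$ terms, each of norm at most $\eta C_BG$. Therefore $\|R^{(t)}\|\le\eta EC_B^2G$.

**Descent.** The run ends at step $T$, so we may define an auxiliary point $W^{(T+1)}$ by the first equation in (3) with $R^{(T)}=0$. Let $F_t=\frac1m\sum_i\mathbb E\,\mathcal L_i(W_i^{(t)})$. Conditioning on the past gives
$$
\langle h^{(t)},g^{(t)}A^{(t)\top}A^{(t)}\rangle=\|h^{(t)}A^{(t)\top}\|^2 .
$$
So Assumption 1 and Eq. (3) yield, for $0\le t\le T$,
$$
\eta\|h^{(t)}A^{(t)\top}\|^2\le F_t-F_{t+1}+G\|R^{(t)}\|+\tfrac L2\big(\eta C_A^2G+\|R^{(t)}\|\big)^2 .
$$
The last two terms total at most $\eta EC_B^2G^2+\eta^2LG^2(C_A^4+E^2C_B^4)$ for $t<T$, and equal $\frac12\eta^2LG^2C_A^4$ for $t=T$. Sum over $t$, discard the nonnegative left side at $t=0$, and divide by $\eta T$. Since $F_0-F_{T+1}\le D$ and $T\ge1$, Assumption 3 gives
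$$
c_AS\le\frac D{\eta T}+EC_B^2G^2+\eta LG^2\big(\tfrac32C_A^4+E^2C_B^4\big).
$$
Assumption 3 also gives $c_B\|h^{(t)}\|^2\le\|B^{(t)\top}h^{(t)}\|^2\le C_B^2G^2$, so $c_BS\le C_B^2G^2$. Adding the two bounds proves Eq. (5).

**Constants.** Since $E+1\le2E^2$, Eq. (4) implies
$$
M\eta\ge(E+1)C_B^2G^2+\eta LG^2E^2C_B^4+\tfrac12G^2\big(1+3\eta LC_A^{\,p}\big).
$$
In both (a) and (b), $1+3\eta LC_A^{\,p}\ge3\eta LC_A^4$. The right side of Eq. (5) is therefore at most $D/(\eta T)+M\eta=2\sqrt{DM/T}$. ∎

The proof does not use the two lower bounds of Assumption 3 at $t=0$. This is useful because, with the usual initialization $B^{(0)}=0$, the $c_B$ bound at $t=0$ would force the initial gradient to vanish. If the assumptions are imposed only for $t<T$, taking the auxiliary step at $T-1$ proves the same bounds for the average over $t=0,\dots,T-1$.

### A.2 Proof of Proposition 1

*Proof.* Take the example of Section 3, whose loss is $\frac12(w^2+1)$. With one client, the iterates do not depend on $E$. There are finitely many sample sequences up to step $T$. By Eq. (2), for large $a$ all of them satisfy $|x_t|,|y_t|\in[\frac34,\frac54]$ for $1\le t\le T$. Also $h^{(0)}=0$. Hence Assumptions 1–3 hold for $0\le t\le T$ with
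$$
L=1,\quad G=3,\quad C_A=2a,\quad C_B=\frac2a,\quad c_A=\frac{a^2}2,\quad c_B=\frac1{2a^2}.
$$
Define $M$ by equality in Eq. (4), and put $D=M\eta^2T$. Then $\eta=\sqrt{D/(MT)}$, and $D$ is admissible because $W^{(0)}=0$ minimizes the loss.

As $\eta=a^{-2}$, we have $M\eta=O(1+a^{p-2})$. The right side of Eq. (6) is thus
$$
\frac{2M\eta}{c_A+c_B}=O\big(a^{-2}+a^{p-4}\big)\to0\qquad\text{as }a\to\infty,
$$
whereas $S\to1$ by Eq. (2). ∎

The example extends to any $k,d,r$ by padding the matrices with zeros.

### A.3 Further Results on the Convergence Rate

This section is not needed for Theorem 1. It combines two known tools: the averaged iterates of local SGD (Stich, 2019; Yu et al., 2019), and smoothness of the factorized loss on bounded sets (see Wang et al., 2026). Put
$$
C^2=C_A^2+C_B^2,\qquad K=LC^2+G+2LC_AC_B,\qquad M'=EKC^2G^2 .
$$
The formula for $M'$ involves neither $\eta$ nor $T$.

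**Proposition 2.** *Suppose that Assumptions 1–3 hold, except possibly the $c_B$ inequality, and that each $\nabla\mathcal L_i$ is $L$-Lipschitz. Then, for $\eta=\sqrt{D/(M'T)}$,*
$$
\frac1{mT}\sum_{i=1}^m\sum_{t=0}^{T-1}\mathbb E\big\|\nabla\mathcal L_i(W_i^{(t)})\big\|_F^2\le\frac2{c_A}\sqrt{\frac{DM'}T}.
$$

*Proof.* Consider $f_i(B,A)=\mathcal L_i(W_0+BA)$ on the convex set $\Omega=\{\|B\|_F\le C_B,\ \|A\|_F\le C_A\}$. Its gradient is $(hA^\top,B^\top h)$, where $h=\nabla\mathcal L_i(W_0+BA)$. Comparison with the initial point shows that $\|h\|_F\le G+2LC_AC_B$ on $\Omega$. For two points of $\Omega$ at distance $\delta$, we have $\|h-h'\|_F\le LC\delta$, and the gradients of $f_i$ differ by
$$
\big((h-h')A^\top,\ B^\top(h-h')\big)+\big(h'(A-A')^\top,\ (B-B')^\top h'\big).
$$
This has norm at most $K\delta$, so $\nabla f_i$ is $K$-Lipschitz on $\Omega$.

Use the norm of Appendix A.1, and let $\nabla f$ denote the tuple of client gradients. Define the orthogonal projection $\Pi(B,A)=(B,PA)$ and
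$$
X_t=(B^{(t)},A^{(t)}),\qquad Y_t=\Pi X_t,\qquad V_t=\big(g^{(t)}A^{(t)\top},\,B^{(t)\top}g^{(t)}\big).
$$
The conditional mean of $V_t$ is $\nabla f(X_t)$, and both have norm at most $CG$. The entries of $Y_t$ lie in $\Omega$, and $Y_{t+1}=Y_t-\eta\Pi V_t$ because $PP_t=P$. With $s$ and $u^{(\tau)}$ as in Appendix A.1,
$$
\|X_t-Y_t\|=\Big\|\sum_{\tau=s}^{t-1}(I-P)u^{(\tau)}\Big\|\le(E-1)\eta CG .
$$
Thus $\Phi_t=\frac1m\sum_i\mathbb Ef_i(Y_{t,i})$ satisfies, for $t<T$,
$$
\begin{aligned}
\Phi_{t+1}-\Phi_t&\le-\eta\langle\nabla f(Y_t),\Pi\nabla f(X_t)\rangle+\tfrac12K\eta^2C^2G^2\\
&\le-\eta\|\Pi\nabla f(X_t)\|^2+\big(E-\tfrac12\big)K\eta^2C^2G^2\\
&\le-\eta c_A\|h^{(t)}\|^2+M'\eta^2 .
\end{aligned}
$$
The last line holds because $\Pi$ leaves the component $h^{(t)}A^{(t)\top}$ unchanged. Since $Y_0=X_0$, we have $\Phi_0-\Phi_T\le D$. Summing over $t<T$ and dividing by $\eta c_AT$ proves the claim. ∎
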